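# Replicability and the Amortized Price of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many records are needed to answer a family $\mathcal Q$ of counting queries on each of $t$ attributes with $(1,\delta)$-differential privacy, for $\delta\le 1/t$ and constant accuracy. For binary attributes, Bun, Ullman, and Vadhan (STOC'14) showed that the answer is $\tilde\Theta(\sqrt t)$. We show that for every nontrivial finite family the answer is
$$\tilde\Theta\big(\sqrt{tR}\big)\qquad\text{whenever } t\ge R^3,$$
where $R$ is the number of samples needed to answer $\mathcal Q$ *replicably*. The upper and lower bounds evaluate $R$ at accuracies that differ by an arbitrarily small constant. The hidden factors are polylogarithmic in $t/\delta$ and do not depend on $\mathcal Q$.

With the same slack in accuracy, we deduce that if one attribute requires $m$ records, then $t$ attributes require $\tilde\Omega(m+\sqrt{tm})$ records, for every $t$. This bound is optimal. For a family of VC dimension at most two, over a very large universe, $\tilde O(m+\sqrt{tm})$ records suffice. For this family, $m$ attributes cost about as much as one, and the bound $\tilde O(m\sqrt t)$ from advanced composition is polynomially loose.

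## 1 Introduction

Suppose that each of the $n$ records in a database has $t$ attributes, and that we want to publish statistics about every attribute with differential privacy [DMNS06]. Each attribute takes values in a universe $\mathcal X$, and the statistics of interest are a family $\mathcal Q$ of counting queries on $\mathcal X$. Asking $\mathcal Q$ about all $t$ attributes gives the *direct sum* $\mathcal Q^{\oplus t}$. Its *sample complexity*, $\mathrm{SC}(\mathcal Q^{\oplus t})$, is the least $n$ for which all the queries can be answered privately and accurately. How does it grow with $t$?

Advanced composition [DRV10] gives an upper bound of roughly $\sqrt t\cdot \mathrm{SC}(\mathcal Q)$. Bun, Ullman, and Vadhan [BUV14] used fingerprinting codes to prove that this is tight when each attribute is a bit. Their composition theorem raises the lower bound to $\tilde\Omega(\sqrt t\cdot \mathrm{VC}(\mathcal Q))$ for small constant error. Embedding one-way marginals gives $\tilde\Omega(\sqrt{t\cdot\mathrm{VC}^*(\mathcal Q)})$, where $\mathrm{VC}^*$ is the dual VC dimension.

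However, $\mathrm{SC}(\mathcal Q)$ can be arbitrarily large while both dimensions are constant [BNSV15]. It is therefore natural to ask whether the factor $\sqrt t$ multiplies every privacy lower bound, or only these two.

We show that it does not, and we identify the quantity that it does multiply. An algorithm is *replicable* [ILPS22] if two runs with the same coins, on independent samples from one population, usually give identical outputs. Let $\mathrm{Rep}(\mathcal Q,\alpha)$ be the number of samples needed to answer $\mathcal Q$ replicably to within $\pm\alpha$.

In the statements below, $\alpha$ and $\eta$ are constants with $0<\eta<\alpha$ and $\alpha+\eta<1/2$. Privacy means $(1,\delta)$-differential privacy with $\delta\le1/t$. Families are finite and contain a nonconstant query. We place no limit on running time.

**Theorem 1.1 (Amortized sample complexity).** *For every family $\mathcal Q$ and every $t\ge \mathrm{Rep}(\mathcal Q,\alpha-\eta)^3$,*
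$$\Omega\Big(\sqrt{t\cdot \mathrm{Rep}(\mathcal Q,\alpha+\eta)}\Big)\ \le\ \mathrm{SC}(\mathcal Q^{\oplus t},\alpha)\ \le\ O\Big(\sqrt{t\cdot \mathrm{Rep}(\mathcal Q,\alpha-\eta)}\cdot\log^{5/2}(2t/\delta)\Big).$$

Replicability and privacy were known to be equivalent up to roughly a quadratic factor in sample complexity [GKM21, BGH+23]. Theorem 1.1 shows that amortization removes this polynomial slack. A bit has constant replicable sample complexity, which gives the $\sqrt t$ of [BUV14].

Next we state a lower bound in terms of privacy alone. It holds for every $t$ and allows the attributes to be of different kinds.

**Theorem 1.2 (Direct sum).** *For all families $\mathcal Q_1,\dots,\mathcal Q_t$,*
$$\mathrm{SC}(\mathcal Q_1\oplus\dots\oplus\mathcal Q_t,\alpha)\ \ge\ \Omega\left(\frac{1}{\log(2/\delta)}\sqrt{\sum_{j=1}^t \mathrm{SC}(\mathcal Q_j,\alpha+\eta)}\right).$$

Matching advanced composition would require $\mathrm{SC}(\mathcal Q_j)^2$ under the square root. Our last result shows that no exponent greater than one is possible.

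**Theorem 1.3 (Tightness).** *For every $m$ there is a family $\mathcal Q_m$ of VC dimension at most two with the following property. If also $\delta\le1/(3m)$, then for every $t\ge1$,*
$$\Omega\left(m+\frac{\sqrt{tm}}{\log(2/\delta)}\right)\ \le\ \mathrm{SC}(\mathcal Q_m^{\oplus t},\alpha)\ \le\ O\Big(\big(m+\sqrt{tm}\big)\log^{3/2}(mt/\delta)\Big).$$

For inverse-polynomial $\delta$, one attribute needs $m$ records, and $m$ attributes need only $\tilde O(m)$. Advanced composition would use $\tilde O(m^{3/2})$. The attributes may be arbitrarily related, and every query on every attribute is answered.

The size of the universe of $\mathcal Q_m$ is a tower of height $\Theta(m)$. We do not know whether a universe of exponential size can show the same behavior. We also leave open whether the upper bound in Theorem 1.1 extends to all $t\ge\mathrm{Rep}(\mathcal Q)$, as the lower bound does.

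### 1.1 Our Techniques

**Fingerprinting Arbitrary Attributes.** A column of Tardos' code [Tar08] interpolates at a random angle between the all-zeros and all-ones columns. We split the rows into $G$ groups, and let each group interpolate between two samples from an unknown population. Privacy limits a row's total influence on all $t$ attributes to a constant. On a typical attribute, replacing a whole group therefore moves the output by $O(n/(G\sqrt t))$ in Hellinger distance. The groups are independent, so these distances add in squares. When $G\gg n^2/t$, the output barely depends on the $2G$ samples, and we obtain a replicable algorithm.

**Retiring Influential Rows.** In the other direction, we run a replicable algorithm on a random subsample. We release its most likely output if a noisy test says that this output is likely enough. A typical row changes the test statistic by only $O(\sqrt R/n)$, but exceptional rows can change it by $R/n$.

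Which rows are exceptional depends on the other rows, so removing them could itself violate privacy. We retire each row at random, at a rate proportional to its current squared influence. One row affects the retirement of the others only through second differences of the statistic, and these are small enough to hide.

**Is Advanced Composition Necessary?** The family in Theorem 1.3 is hard because any accurate answer exposes some record, unless several records support that answer. Finding a well-supported answer takes about $m$ records, but only logarithmically many of them are needed as support. We use one exponential mechanism to choose answers for $m$ attributes together, and reward it for using disjoint supports. Each record then pays for the support of at most one attribute.

### 1.2 Other Related Work

**Lower bounds and composition.** The bounds of [BUV14] were sharpened by Steinke and Ullman [SU16] and by Lyu and Talwar [LT24], for marginals and other particular families. Optimal composition theorems [KOV15] determine the privacy loss of running worst-case mechanisms separately. They do not constrain an algorithm that solves the tasks jointly.

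Bun, Nissim, and Stemmer [BNS16] studied the direct-sum problem for private learning. They gave fingerprinting lower bounds, as well as savings for particular learning problems. Banihashem et al. [BBE+26] study composition of replicable algorithms. Theorems 1.1 and 1.3 are analogous to the characterization of amortized communication by information [BR11] and to mass production of circuits [Uhl74].

**Replicability.** Conversions between replicability, total-variation stability, and privacy appear in [GKM21, BGH+23, KKMV23]. Bun et al. [BGH+23] also use fingerprinting to prove lower bounds for replicable algorithms. We use the correlated sampling argument from these works.

**Algorithmic ideas.** Our stability test follows [DL09, TS13]. Blanc [Bla23] uses the small average influence of subsampled statistics in adaptive data analysis. Retiring rows with large individual privacy loss appears in [FZ21, KMS21], where a row's charge is determined by its own value and the public transcript. Our charges depend on the entire database. The mechanism in Section 5 builds on the exponential mechanism [MT07] and the choosing mechanism [BNS13].

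**The hard family.** Section 5.1 is modeled on the construction with words and sheets that Stemmer and Tsfadia [ST26] used to refute the log-star conjecture for private learning. Our recursive step is the power construction for incidence complexes [Dan84]. We give a self-contained version, and claim no novelty for the family or its one-attribute lower bound. Our contribution there is the analysis of its direct sums.

## 2 Preliminaries

### 2.1 Differential Privacy

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm on $\mathcal X^n$ is *$(\varepsilon,\delta)$-differentially private* if its output distributions are $(\varepsilon,\delta)$-close on any two databases that differ in one row.

**Lemma 2.1 ([DRV10]).** *For every $\delta'>0$, the composition of $s$ algorithms that are each $(\varepsilon,\delta)$-differentially private is $\big(\varepsilon\sqrt{2s\ln(1/\delta')}+s\varepsilon(e^\varepsilon-1),\ s\delta+\delta'\big)$-differentially private.*

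### 2.2 Counting Queries and Sample Complexity

All universes and families are finite. A counting query is a map $q:\mathcal X\to\{0,1\}$. We write $q(D)$ for its average on a database and $q(P)$ for its mean under a distribution. A family is *nontrivial* if it contains a nonconstant query. A vector $a\in\mathbb R^{\mathcal Q}$ is *$\alpha$-accurate* for $D$ if $|a_q-q(D)|\le\alpha$ for all $q\in\mathcal Q$, and likewise for $P$.

**Definition 2.2 (Sample Complexity).** $\mathrm{SC}(\mathcal Q,\alpha)$ is the least $n\ge1$ for which some $(1,\delta)$-differentially private algorithm, on every $D\in\mathcal X^n$, is $\alpha$-accurate for $D$ with probability at least $2/3$. The parameter $\delta>0$ is implicit.

**Definition 2.3 (Direct Sum).** Given families $\mathcal Q_j$ on $\mathcal X_j$, the family $\mathcal Q_1\oplus\dots\oplus\mathcal Q_t$ on $\mathcal X_1\times\dots\times\mathcal X_t$ consists of the queries $x\mapsto q(x_j)$ for $j\in[t]$ and $q\in\mathcal Q_j$. We write $D_j$ for the $j$th column of a database $D$.

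### 2.3 Replicability

**Definition 2.4 (Replicable Sample Complexity).** $\mathrm{Rep}(\mathcal Q,\alpha)$ is the least $R\ge1$ for which there is an algorithm $A(S;\omega)$, with coins $\omega$ and finite range, such that for every distribution $P$ and independent $S,S'\sim P^R$,
$$\Pr[A(S;\omega)=A(S';\omega)]\ge0.99\quad\text{and}\quad\Pr[A(S;\omega)\text{ is $\alpha$-accurate for }P]\ge0.99 .$$

We use *correlated sampling* [KT02]. For every finite set there is a map $(\mu,\omega)\mapsto a$ whose output has law $\mu$, and whose outputs on $\mu$ and $\nu$ with the same coins differ with probability at most $2\,\mathrm{TV}(\mu,\nu)$.

### 2.4 Variance and Influence

Norms are Euclidean. For a random vector $F$, let $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$. This is half the expected squared distance between two independent copies of $F$.

The *Efron–Stein inequality* says that if $F$ is a function of independent variables, then $\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}_iF$. Here $\operatorname{Var}_i$ is the variance over the $i$th variable with the others fixed.

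The *character* of a bit $b$ with mean $p\in(0,1)$ is $\chi=(b-p)/\sqrt{p(1-p)}$. A function of $b$ has variance $\|\mathbb E[\chi F]\|^2$. Characters of independent bits are orthonormal, so *Bessel's inequality* gives $\sum_i\|\mathbb E[\chi_iF]\|^2\le\mathbb E\|F\|^2$.

Finally, probability vectors satisfy $\mathrm{TV}(\mu,\nu)\le\|\sqrt\mu-\sqrt\nu\|$, by Cauchy–Schwarz.

## 3 Lower Bounds via Fingerprinting

In this section we prove the following theorem.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal Q_1,\dots,\mathcal Q_t$ be nontrivial, let $\alpha,\eta>0$ satisfy $\alpha+\eta<1/2$, and let $\delta\le1/t$. Put $R_j=\mathrm{Rep}(\mathcal Q_j,\alpha+\eta)$. Then $n=\mathrm{SC}(\mathcal Q_1\oplus\dots\oplus\mathcal Q_t,\alpha)$ satisfies*
$$n^2\ \ge\ c\,\eta^2\sum_{j=1}^t\min\{R_j,n\}.$$

Fix a private and accurate algorithm $M$ on $n$ rows. Clip its answers to $[0,1]$ and round them to a grid, so that it has finite range and accuracy $\alpha+\eta/2$.

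### 3.1 Hard Priors for Replicability

For a randomized algorithm $A$ on $s$ samples from $P$, let $\mathrm{fail}(A,P)$ be the probability that it is not $(\alpha+\eta)$-accurate for $P$. Let $\mathrm{dis}(A,P)$ be the expected total variation distance between the laws of $A(S)$ and $A(S')$, for independent $S,S'\sim P^s$.

**Lemma 3.2.** *Fix a finite set of answer vectors, and suppose that $251s<\mathrm{Rep}(\mathcal Q,\alpha+\eta)$. Then there is a finitely supported prior $\Pi$ over distributions such that every algorithm $A$ on $s$ samples with outputs in that set satisfies*
$$\mathbb E_{P\sim\Pi}\big[\mathrm{fail}(A,P)+10^5\,\mathrm{dis}(A,P)\big]>2/5 .$$

*Proof.* Suppose not. The algorithms form a compact convex set, and the bracketed loss is continuous and convex in $A$. By the minimax theorem, for each finite set of distributions some algorithm has loss at most $2/5$ on all of them. By compactness, one algorithm has loss at most $2/5$ on every $P$.

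Run it on $251$ independent samples and take coordinatewise medians. By Hoeffding's inequality, the result fails with probability at most $e^{-2\cdot251/100}<0.01$. Its value of $\mathrm{dis}$ is at most $251\cdot(2/5)\cdot10^{-5}<0.005$. Producing its output by correlated sampling gives a replicable algorithm on $251s$ samples, which is a contradiction. ∎

### 3.2 The Distribution on Databases

Let $G_j=\min\{n,\lfloor(R_j-1)/502\rfloor\}$, so that
$$\min\{R_j,n\}\le502\,(G_j+1).\tag{1}$$
Call attribute $j$ *large* if $G_j\ge100/\eta^2$, and *small* otherwise. We generate the columns independently, as in Figure 1.

> **If $j$ is large:** Draw $P$ from the prior that Lemma 3.2 gives for $\mathcal Q_j$, the rounded answer vectors, and $s=2G_j$. Split the rows into $G_j$ fixed groups of size at most $2n/G_j$. Give each group its own pair $(x,x')$ of independent samples from $P$.
>
> **If $j$ is small:** Put all rows in one group. Give it a fixed pair $(x,x')$ with $q(x)=1$ and $q(x')=0$ for some $q\in\mathcal Q_j$.
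>
> **In both cases:** Give each group an independent uniform angle $\theta\in(0,\pi/2)$. For each row $i$ of the group, draw an independent bit $b_{ij}$ with mean $\sin^2\theta$. The entry is $x$ if $b_{ij}=1$, and $x'$ otherwise.
>
> **Figure 1:** Generating column $D_j$.

The *state* of a column consists of all its random choices other than the bits.

Let $B_j(D_j)$ be the probability vector of $M$'s answers to $\mathcal Q_j$ when column $j$ is $D_j$ and the other columns are generated as above. A sample from $B_j(D_j)$ is $(\alpha+\eta/2)$-accurate for $D_j$ with probability at least $2/3$. Define
$$F_j=\sqrt{B_j(D_j)},\qquad I_{ij}=\mathbb E\operatorname{Var}_{b_{ij}}F_j,\qquad I_j=\sum_{i=1}^nI_{ij},$$
where the variance holds the state and all other bits fixed.

We first show that privacy makes these influences small.

**Lemma 3.3.** *For every row $i$, we have $\sum_jI_{ij}\le8$.*

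*Proof.* Condition on all states and on all rows other than $i$. Row $i$ is determined by independent bits $b=(b_{i1},\dots,b_{it})$, with characters $\chi_1,\dots,\chi_t$. Let $M_b$ be the resulting output distribution, and set
$$\mu=\mathbb E_bM_b,\qquad y_j=\mathbb E_b[\chi_jM_b].$$
Write $M_b=u_b+v_b$, where $u_b=\min\{M_b,e\,M_{\mathbf 0}\}$ coordinatewise. By privacy, $v_b\ge0$ has total mass at most $\delta$.

For each output $a$, Bessel's inequality and Cauchy–Schwarz give
$$\sum_j\big(\mathbb E[\chi_ju_b(a)]\big)^2\le\mathbb E[u_b(a)^2]\le e\,M_{\mathbf 0}(a)\mu(a),\qquad\big(\mathbb E[\chi_jv_b(a)]\big)^2\le\mu(a)\,\mathbb E[\chi_j^2v_b(a)].$$
With the convention $0/0=0$, it follows that
$$\sum_j\sum_a\frac{y_j(a)^2}{\mu(a)}\le2e+2\delta t\le8.\tag{2}$$

Now fix $j$. Average $y_j$ and $\mu$ over the conditioning in the other columns, and merge outputs that have the same answers to $\mathcal Q_j$. By Cauchy–Schwarz, neither operation increases the expectation of $\sum_ay_j(a)^2/\mu(a)$.

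These operations turn $y_j$ into $\mathbb E_{b_{ij}}[\chi_jB_j]$, and $\mu$ into $\bar B=\mathbb E_{b_{ij}}B_j$. For each merged output $a$,
$$\operatorname{Var}_{b_{ij}}\sqrt{B_j(a)}\ \le\ \mathbb E_{b_{ij}}\Big(\sqrt{B_j(a)}-\sqrt{\bar B(a)}\Big)^2\ \le\ \frac{\operatorname{Var}_{b_{ij}}B_j(a)}{\bar B(a)}\ =\ \frac{(\mathbb E_{b_{ij}}[\chi_jB_j(a)])^2}{\bar B(a)} .$$
Summing over $a$ and $j$, taking expectations, and applying (2) proves the lemma. ∎

### 3.3 Putting Together the Lower Bound

We now show that accuracy makes the influences large.

**Lemma 3.4.** *For every $j$, we have $nI_j=\Omega(\eta^2\min\{R_j,n\})$.*

*Proof.* Consider a group $\Gamma$ of size $g$ in column $j$. Fix $P$ and the other groups. Let $H(x,x',\theta)$ be the average of $F_j$ over the bits of $\Gamma$. For $p=\sin^2\theta$ we have $dp/d\theta=2\sqrt{p(1-p)}$, and so
$$\partial_\theta H=2\sum_{i\in\Gamma}\mathbb E[\chi_{ij}F_j],\qquad\|\partial_\theta H\|^2\le4g\sum_{i\in\Gamma}\mathbb E\operatorname{Var}_{b_{ij}}F_j ,$$
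where these expectations are over the bits of $\Gamma$.

Let $\ell(x,x')=\int_0^{\pi/2}\|\partial_\theta H\|\,d\theta$ be the length of this curve. Applying Cauchy–Schwarz and averaging over all remaining choices gives
$$\mathbb E\,\ell(x,x')^2\le10\,g\sum_{i\in\Gamma}I_{ij}.\tag{3}$$

*Small attributes.* The endpoints of the curve correspond to the constant columns $x$ and $x'$. No answer is accurate for both, so their output distributions have total variation distance at least $1/3$. Hence $\ell\ge1/3$, and (3) gives $nI_j\ge1/90$. By (1), $\min\{R_j,n\}=O(1/\eta^2)$, which settles this case.

*Large attributes.* At angle $0$, the function $H$ ignores its first argument. At angle $\pi/2$, it ignores its second. We can therefore move from $(x,x',\theta)$ to an independent copy $(y,y',\theta')$ along three curves:
$$H(x,x',\theta)\ \to\ H(x,x',0)=H(y,x',0)\ \to\ H(y,x',\tfrac\pi2)=H(y,y',\tfrac\pi2)\ \to\ H(y,y',\theta').$$
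Each of the three pairs has law $P^2$. By (3), the expected variance of $H$ is at most $45g\sum_{i\in\Gamma}I_{ij}$.

By Efron–Stein, the bits of $\Gamma$ add at most $\sum_{i\in\Gamma}I_{ij}$ to the expected variance of $F_j$ over this group. Given $P$, the groups are independent, so a second application of Efron–Stein gives
$$\mathbb E\operatorname{Var}(F_j\mid P)\le46\cdot\frac{2n}{G_j}\,I_j .$$
Thus, for columns $D_j,D_j'$ generated independently from the same $P$,
$$\mathbb E\,\mathrm{TV}\big(B_j(D_j),B_j(D_j')\big)\le\kappa:=\sqrt{184\,nI_j/G_j}.\tag{4}$$

Let $A$ be the algorithm that takes $2G_j$ samples from $P$, uses them as the pairs in Figure 1, and samples from $B_j(D_j)$. By (4) and convexity, $\mathbb E\,\mathrm{dis}(A,P)\le\kappa$.

To bound its failure probability, consider the event that $a$ is $(\alpha+\eta/2)$-accurate for $D_j$ but not $(\alpha+\eta)$-accurate for $P$. For fixed $a$ and $P$, this requires one fixed query to satisfy $|q(D_j)-q(P)|>\eta/2$. The variable $q(D_j)$ has mean $q(P)$ and variance at most $1/(2G_j)$.

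If $a$ is drawn from $B_j(D_j')$, Chebyshev's inequality therefore bounds the probability of the event by $2/(G_j\eta^2)\le1/50$. Drawing $a$ from $B_j(D_j)$ instead adds at most $\kappa$. Hence
$$\mathbb E\,\mathrm{fail}(A,P)\le1/3+1/50+\kappa.$$

Lemma 3.2 now gives $(10^5+1)\kappa>2/5-1/3-1/50>0$. So $nI_j=\Omega(G_j)$, and (1) completes the proof. ∎

*Proof of Theorem 3.1.* Lemma 3.3 gives $\sum_jnI_j\le8n^2$. Apply Lemma 3.4 to each term. ∎

## 4 Upper Bounds via Replicability

In this section we combine replicable algorithms for the attributes into one private algorithm.

**Theorem 4.1.** *Let $\alpha>0$, $0<\eta\le1/2$, $0<\delta\le1$, and $R_j=\mathrm{Rep}(\mathcal Q_j,\alpha)$. Then*
$$\mathrm{SC}(\mathcal Q_1\oplus\dots\oplus\mathcal Q_t,\alpha+\eta)=O\left(\sqrt{\frac{\log 2t}{\eta}}\ \log^2\frac{2t}\delta\cdot\Big[\Big(\sum_jR_j\Big)^{1/2}+\Big(\sum_jR_j^3\Big)^{1/3}\Big]\right).$$

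### 4.1 Influences of Subsampled Statistics

Let $K_1,\dots,K_n$ be independent Poisson variables with mean $\rho\le1/2$. For $W\subseteq[n]$, let $K_W$ be this vector with the coordinates outside $W$ set to zero. For a function $f$ of sets and a row $y\in W$, write
$$\partial_yf(W)=f(W)-f(W\setminus\{y\}).$$

**Lemma 4.2.** *Let $g$ take values in the Euclidean unit ball, and let $f(W)=\mathbb E\,g(K_W)$. Then for all $W$ and $x\in W$,*
$$\|\partial_xf(W)\|\le2\rho,\qquad\sum_{y\in W}\|\partial_yf(W)\|^2\le2\rho,\qquad\sum_{y\in W\setminus\{x\}}\|\partial_y\partial_xf(W)\|^2\le8\rho^3 .$$

*Proof.* Let $p=1-e^{-\rho}\le\rho$, and let $\chi_y$ be the character of the bit $\mathbf 1[K_y>0]$. Removing $y$ has the same effect as conditioning on $K_y=0$. Hence
$$\partial_yf(W)=p\big(\mathbb E[g\mid K_y>0]-\mathbb E[g\mid K_y=0]\big)=\sqrt{\tfrac p{1-p}}\ \mathbb E[\chi_yg].$$
The first expression gives the first bound. The second expression and Bessel's inequality give the second bound.

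The first expression also shows that $\partial_xf(W)=2p\,\mathbb E\,\tilde g(K_{W\setminus\{x\}})$. Here $\tilde g$ is half the difference between averaging $g$ over positive $K_x$ and setting $K_x=0$. It takes values in the unit ball and does not depend on $W$. Applying the second bound to $\tilde g$ gives the third. ∎

### 4.2 The Algorithm

Set
$$J=\lceil5\ln(10t)\rceil,\quad L=\ln(20Jt/\delta),\quad k=2L+5,\quad\lambda=400k^2L^2,\quad\rho_j=40R_j/n .$$
For $n$ as in Theorem 4.1, with a sufficiently large constant,
$$2\lambda J\sum_j\rho_j\le\frac{\eta n}{100}\qquad\text{and}\qquad72k^2\lambda J\sum_j\rho_j^3\le\frac\eta{100}.\tag{5}$$
The second inequality also implies $\rho_j^2\le1/(1600k^2L)$ for every $j$.

Let $A_j$ be a replicable algorithm for $\mathcal Q_j$ on $R_j$ samples. Given coins $\omega$ and a set $W$ of rows, consider the following experiment:

1. Make a list containing an independent $\mathrm{Poisson}(\rho_j)$ number of copies of each entry of $D_j$ indexed by $W$.
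2. Shuffle the list, and run $A_j(\cdot\,;\omega)$ on its first $R_j$ entries. If the list is too short, return the zero vector.

Let $f_{j,\omega}(W)$ be the probability vector of the result. Lemma 4.2 applies to this function. The private algorithm is given in Figure 2.

> Let $W=[n]$ be the set of *active* rows.
>
> For each attribute $j$, run $J$ rounds of the following.
>
> 1. Draw fresh coins $\omega$, and let $f=f_{j,\omega}$.
> 2. Compute the noisy score $\max_af(W)(a)+N(0,1/(400L))$.
> 3. If the noisy score is at least $0.7$, record the first maximizing answer $a$. Otherwise record the zero vector.
> 4. For each $y\in W$, independently draw a Poisson *retirement count* with mean
> $$h_y=\lambda\big(\|\partial_yf(W)\|^2+72k^2\rho_j^3\big).$$
> 5. Permanently remove from $W$ all rows with a positive count.
>
> For each attribute, output the coordinatewise median of its recorded answers.
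>
> **Figure 2:** The private algorithm for a direct sum.

**Lemma 4.3.** *The algorithm is $(\alpha+\eta)$-accurate with probability at least $2/3$.*

*Proof.* By Lemma 4.2 and (5), the expected number of retired rows is at most $\eta n/50$. So with probability at least $49/50$, we have $|W|\ge(1-\eta)n$ throughout.

Consider a round that starts with $|W|\ge(1-\eta)n$. Let $P$ be the empirical distribution of column $j$ on $W$. An answer that is $\alpha$-accurate for $P$ is $(\alpha+\eta)$-accurate for $D_j$.

By Markov's inequality, with probability at least $0.9$ over $\omega$, two runs of $A_j(\cdot\,;\omega)$ on $P^{R_j}$ agree with probability at least $0.9$. For such coins, a single answer has probability at least $0.9$. The coins for which this answer is inaccurate have probability at most $0.01/0.9$. So with probability at least $0.88$, some accurate answer has probability at least $0.9$.

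The length of the list is Poisson with mean at least $20R_j$. By Chebyshev's inequality, it is at least $R_j$ with probability at least $0.9$. In that case the first $R_j$ entries have law $P^{R_j}$. The accurate answer therefore has mass at least $0.81$ in $f(W)$.

The noise exceeds $0.1$ in absolute value with probability at most $2e^{-2L}$. Thus, whatever the history, the round records an accurate answer with probability at least $0.85$.

Count a round as successful if it does so, or if it starts with $|W|<(1-\eta)n$. By the Azuma–Hoeffding inequality, a given attribute lacks a strict majority of successful rounds with probability at most $e^{-2(0.35)^2J}\le1/(10t)$. A union bound gives total failure probability at most $1/10+1/50$. ∎

**Lemma 4.4.** *The algorithm is $(1,\delta)$-differentially private.*

*Proof.* Fix a database and a row index $x$. We compare the *real* execution with a *reference* execution, in which $x$ is inactive from the start. The reference execution does not depend on the value of row $x$. It therefore suffices to show that their outputs are $(1/2,3e^{-L})$-close, since $3(1+e^{1/2})e^{-L}\le\delta$.

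Let the *transcript* consist of all coins $\omega$, all noisy scores, and the retirement counts of rows other than $x$.

We may generate the retirement of $x$ in an equivalent way. Draw an exponential threshold $\tau$ with mean one, and retire $x$ at the end of the first round in which the running sum of $h_x$ exceeds $\tau$. Condition on a value $\tau\le L$. Whether $x$ is active is now determined by the transcript so far. By Lemma 4.2, on every transcript,
$$\sum_{\text{rounds with }x\in W}\|\partial_xf(W)\|^2\le\frac L\lambda+4\max_j\rho_j^2\le\frac1{200k^2L}.\tag{6}$$

For distributions $U$ and $V$, define the *cost* to be $\ln\mathbb E_V(dU/dV)^k$. We bound the cost of each round, conditioned on the past and on that round's coins. All our bounds hold with the two executions in either order. Rounds after the retirement of $x$ have cost zero.

*The noisy score.* The two means differ by at most $\|\partial_xf(W)\|$. Gaussians with variance $\sigma^2$ and means $\Delta$ apart have cost $k(k-1)\Delta^2/(2\sigma^2)$. So the cost is at most $200k^2L\|\partial_xf(W)\|^2$. By (6), these costs sum to at most $1$.

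*The retirement counts.* Fix an active row $y\ne x$, and write its two rates as $\lambda z^2$ and $\lambda z'^2$. Let $e_y=\|\partial_y\partial_xf(W)\|$. The triangle inequality gives $|z-z'|\le e_y$. By Lemma 4.2 and the constant term in $h_y$,
$$e_y\le\sqrt{8\rho_j^3}\le\frac{\min\{z,z'\}}{3k}.$$
Therefore $u=z^2/z'^2-1$ satisfies $|u|\le3e_y/z'\le1/k$. Summing the Poisson series shows that the cost is
$$\lambda z'^2\big((1+u)^k-1-ku\big)\le\lambda z'^2k^2u^2\le9k^2\lambda e_y^2 .$$
Summing over $y$ gives at most $72k^2\lambda\rho_j^3$. By (5), the total over all rounds is at most $1$.

*The whole transcript.* The $k$th power of the likelihood ratio, divided by the exponential of the accumulated cost, is a martingale with mean one. Since the accumulated cost never exceeds $2$, the transcripts satisfy $\mathbb E_V(dU/dV)^k\le e^2$. By Markov's inequality,
$$\Pr_U\big[dU/dV>e^{1/2}\big]\le e^{2-(k-1)/2}=e^{-L}.$$
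We have $\Pr[\tau>L]=e^{-L}$. Averaging over $\tau$ shows that the transcripts are $(1/2,2e^{-L})$-close.

*The output.* The reference output is a function $\Psi$ of the transcript, since the other rows are fixed. Suppose that all noise values in the real execution have magnitude at most $0.1$. Whenever a test passes, the recorded answer has mass at least $0.6$ in $f(W)$. It then has mass at least $0.6-2\rho_j>1/2$ in $f(W\setminus\{x\})$, so it is the maximizer there too.

Hence the real output also equals $\Psi$ of its transcript, except with probability $2Jte^{-2L}\le e^{-L}/10$. The outputs are therefore $(1/2,3e^{-L})$-close. ∎

Lemmas 4.3 and 4.4 prove Theorem 4.1.

### 4.3 Putting Together the Direct Sum Theorems

*Proof of Theorem 1.1.* Let $R_-=\mathrm{Rep}(\mathcal Q,\alpha+\eta)$ and $R_+=\mathrm{Rep}(\mathcal Q,\alpha-\eta)$. Theorem 3.1 gives $n=\Omega(\min\{t,\sqrt{tR_-}\})$, and $t\ge R_+\ge R_-$. For the upper bound, apply Theorem 4.1 at accuracy $\alpha-\eta$, and note that $t^{1/3}R_+\le\sqrt{tR_+}$ when $t\ge R_+^3$. ∎

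*Proof of Theorem 1.2.* Let $n$ be the sample complexity of the direct sum, and let $m_j=\mathrm{SC}(\mathcal Q_j,\alpha+\eta)$. Fixing the other columns shows that $m_j\le n$. Theorem 4.1 with one attribute gives
$$m_j=O\big(\log^2(2/\delta)\cdot\mathrm{Rep}(\mathcal Q_j,\alpha+\eta/2)\big).$$
Now apply Theorem 3.1 with $\eta/2$ in place of $\eta$. Its $j$th term is $\Omega(m_j/\log^2(2/\delta))$. ∎

## 5 Constructing a Family with Small Direct Sums

In this section we prove Theorem 1.3. The upper bound must hold for small $t$ as well, so it needs a different algorithm.

### 5.1 Words and Sheets

Fix $m$ and let $r=9m$. For each level $i$ we define a set $V_i$ of *words* and a collection of subsets of $V_i$ called *sheets*.

At level $0$, let $V_0=\emptyset$. Its only sheet is $\emptyset$, which has rank $0$. At level $i+1$, let $V_{i+1}=[r]^{V_i}$. Its sheets are $\emptyset$, of rank $0$, and the subcubes
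$$[w,U]=\{w'\in V_{i+1}:w'\text{ agrees with }w\text{ outside }U\},$$
where $w\in V_{i+1}$ and $U$ is a sheet of level $i$. The rank of $[w,U]$ is $\mathrm{rank}(U)+1$.

By induction, ranks at level $i$ lie in $\{0,\dots,i\}$, and strict inclusion increases rank. The sheets of rank one are the singletons.

The universe of $\mathcal Q_m$ is the set of sheets of level $m$. There is one query for each word $w\in V_m$, namely $q_w(x)=\mathbf 1[w\in x]$.

**Lemma 5.1.** *The following hold at every level.*

1. *The intersection of any nonempty collection of sheets is a sheet. It equals the intersection of at most two of them.*
2. *Every nonempty set $C$ of words has a subset of at most two words such that any sheet containing that subset contains $C$.*
3. *If $F\subset F'$ are sheets whose ranks differ by two, then exactly $r$ sheets lie strictly between them. Any two of these intersect in $F$.*

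*Proof.* For (1), use induction on the level. Subcubes that intersect pairwise prescribe no conflicting letters, so they have a common word. Thus an empty intersection is already the intersection of at most two of the sheets. Otherwise all the sheets contain some word $w$. They have the form $[w,U_s]$, and their intersection is $[w,\bigcap_sU_s]$. Apply the induction hypothesis to the $U_s$.

For (2), take a minimal subset with the stated property, and suppose it contains three words $w_1,w_2,w_3$. By minimality, for each $s$ some sheet omits $w_s$ and contains the other two. No two of these three sheets have the same intersection as all three, contradicting (1).

For (3), if $F=\emptyset$ then $F'$ is a subcube with one free position, so it contains $r$ singletons. Otherwise $F=[w,U]$ and $F'=[w,U']$. The sheets between them correspond to the sheets between $U$ and $U'$, so induction applies. Two distinct intermediate sheets intersect in a sheet of smaller rank that contains $F$, and this must be $F$. ∎

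By part (1), among any three sheets one contains the intersection of the other two. Hence $\mathrm{VC}(\mathcal Q_m)\le2$.

**Lemma 5.2 (Variant of [ST26]).** *If $\alpha<1/2$ and $\delta\le1/(3m)$, then $\mathrm{SC}(\mathcal Q_m,\alpha)\ge m$.*

*Proof.* Suppose that $n<m$ rows suffice. Choose a uniformly random chain of sheets $F_0\subset\dots\subset F_m$ with $\mathrm{rank}(F_i)=i$. Run the algorithm on $(F_1,\dots,F_n)$, and let $z$ be the first word whose answer exceeds $1/2$.

If the answers are accurate, then $z$ exists, since the word in $F_1$ belongs to every row. Accuracy also forces $z\in F_n$. So for some $i\le n$, the event $z\in F_i\setminus F_{i-1}$ has probability at least $2/(3n)$.

Now replace row $i$ by $\emptyset$. Given the rest of the chain and the output, $F_i$ is uniform among $r$ sheets. By Lemma 5.1(3), the event holds for at most one of them. Privacy gives
$$\frac2{3n}\le\frac er+\delta<\frac2{3m},$$
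which is a contradiction. ∎

### 5.2 Summaries with Disjoint Witnesses

Fix $\alpha\in(0,1/2)$. Put $\zeta=\alpha/14$ and $K=\lceil3e(2e/\zeta)^2\rceil$. We use Haussler's packing theorem [Hau95] in the following form. In a set system of VC dimension at most two on $n$ points, a collection of sets whose pairwise symmetric differences exceed $\zeta n$ has at most $K$ members.

A *summary* is a list of at most $K$ *entries* $(u,v)$, where $u$ is a sheet and $v\in\{0,1/n,\dots,1\}$. It answers $q_w$ with the largest $v$ among entries with $w\in u$, or with $0$ if there is none.

A *witness* for an entry in a column is a set of one or two row indices whose sheets have intersection exactly $u$.

**Lemma 5.3.** *Let $\gamma\ge1$ be an integer with $2\gamma\max\{m+1,K\}\le\zeta n$. For every column and every set $Z$ of at most $\zeta n$ rows, there is an $(\alpha/2)$-accurate summary with $\gamma$ witnesses for each entry. These witnesses can be chosen to be pairwise disjoint and to avoid $Z$.*

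*Proof.* Let $N(w)$ be the set of rows whose sheets contain $w$. Choose a maximal set of *centers* $w$ whose sets $N(w)$ have pairwise symmetric differences exceeding $\zeta n$. There are at most $K$ centers.

We create an entry for each center $w$ with $|N(w)|\ge6\zeta n$, one center at a time. Let
$$C=\{w':|N(w')\,\triangle\,N(w)|\le\zeta n\}.$$
By Lemma 5.1(2), at least $|N(w)|-2\zeta n$ rows contain all of $C$. Discard the rows in $Z$ and the rows in witnesses of earlier entries. At least $|N(w)|-4\zeta n$ rows remain.

Repeat the following step $(m+1)\gamma$ times: intersect the remaining sheets, find a witness for that intersection by Lemma 5.1(1), and remove the witness. This removes at most $\zeta n$ rows, so some rows always remain.

The successive intersections form a nondecreasing chain with at most $m+1$ distinct members. Some sheet $u$ therefore occurs $\gamma$ times. Add the entry $(u,|N(w)|/n)$ with these $\gamma$ witnesses. The sheet $u$ contains $C$, and is contained in at least $|N(w)|-5\zeta n$ rows.

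It follows that no query is overestimated by more than $5\zeta$. By maximality, every word is within $\zeta n$ of some center. If that center has an entry, the word's query is underestimated by at most $\zeta$. Otherwise its true value is at most $7\zeta=\alpha/2$. ∎

### 5.3 Answering All Attributes at Once

**Lemma 5.4.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for every*
$$n\ge C_\alpha\,\frac{m+t}\varepsilon\,\ln\frac{m+t}{\varepsilon\delta}$$
*some $(\varepsilon,\delta)$-differentially private algorithm is $\alpha$-accurate for $\mathcal Q_m^{\oplus t}$ with probability at least $1-\delta$.*

*Proof.* Put
$$Y=(3n^3)^K,\qquad\gamma=1+\big\lceil(4/\varepsilon)\ln(2tY/\delta)\big\rceil .$$
For large enough $C_\alpha$, we have $2\gamma(m+1+Kt)\le\zeta n$.

Let $\sigma=(\sigma_1,\dots,\sigma_t)$ be a tuple of summaries. An *assignment* gives each entry of each $\sigma_j$ at most $\gamma$ witnesses in column $j$. All witnesses, across all entries and columns, must be pairwise disjoint. The *deficit* of an entry is $\gamma$ minus the number of witnesses it receives. Let $\mathrm{def}_D(\sigma)$ be the least possible total deficit.

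Let $\mathrm{err}(\sigma_j,D_j)$ be the largest error of $\sigma_j$ on column $j$, and define
$$\mathrm{loss}_D(\sigma)=\mathrm{def}_D(\sigma)+\frac nt\sum_{j=1}^t\max\{0,\ \mathrm{err}(\sigma_j,D_j)-\alpha/2\}.$$
Changing one row destroys at most one witness in an assignment, and changes each error by at most $1/n$. So the loss of any tuple changes by at most $2$.

Let $\Omega_D$ be the set of tuples in which every entry has at least one witness in its own column. A column has at most $n^2$ witnessed sheets, so there are at most $Y$ choices for each $\sigma_j$. The algorithm samples $\sigma\in\Omega_D$ with probability proportional to $\exp(-\varepsilon\,\mathrm{loss}_D(\sigma)/4)$, and outputs its answers.

Call $\sigma$ *bad at $j$* if $\mathrm{err}(\sigma_j,D_j)>\alpha$, or if some entry of $\sigma_j$ does not have two disjoint witnesses in column $j$.

**Claim 5.5.** *The sampled tuple is bad at some $j$ with probability at most $\delta/2$.*

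*Proof of Claim 5.5.* Suppose $\sigma\in\Omega_D$ is bad at $j$, and fix an optimal assignment. Column $j$ contributes at least $\min\{\gamma-1,\alpha n/(2t)\}=\gamma-1$ to the loss.

The other columns use a set $Z$ of at most $2\gamma Kt\le\zeta n$ rows. By Lemma 5.3, we can replace $\sigma_j$ by a summary that contributes zero, while keeping the other witnesses. The new tuple lies in $\Omega_D$, and is at least $e^{\varepsilon(\gamma-1)/4}$ times as likely as $\sigma$.

This replacement changes only coordinate $j$, so it maps at most $Y$ tuples to any one tuple. The probability of being bad at $j$ is therefore at most $Ye^{-\varepsilon(\gamma-1)/4}\le\delta/(2t)$. A union bound proves the claim. ∎

The claim gives accuracy. For privacy, let $D$ and $D'$ differ in one row, and let $\Omega=\Omega_D\cap\Omega_{D'}$. An entry with two disjoint witnesses keeps one of them when a row changes. So the claim shows that each execution lands in $\Omega$ with probability at least $1-\delta/2$.

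On $\Omega$, the two weights of each tuple differ by a factor of at most $e^{\varepsilon/2}$. The conditional distributions on $\Omega$ therefore differ by a factor of at most $e^\varepsilon$. For every event $E$,
$$(1-\delta/2)\Pr_D[E\cap\Omega]\le e^\varepsilon\Pr_{D'}[E].$$
It follows that $\Pr_D[E]\le e^\varepsilon\Pr_{D'}[E]+\delta$. ∎

*Proof of Theorem 1.3.* The lower bound of $m$ follows from Lemma 5.2 by fixing all but one column. The other term follows from Theorem 1.2 and Lemma 5.2 at accuracy $\alpha+\eta$.

For the upper bound, split the attributes into $s=\lceil t/m\rceil$ batches of at most $m$ attributes. Apply Lemma 5.4 to each batch with
$$\varepsilon_0=\frac1{\sqrt{8s\ln(2/\delta)}},\qquad\delta_0=\frac\delta{2s}.$$
By Lemma 2.1 with $\delta'=\delta/2$, the combined algorithm is $(1,\delta)$-differentially private. It is accurate on all batches with probability at least $1-\delta/2$. It needs $O(m\sqrt s\,\log^{3/2}(mt/\delta))$ rows, and $m\sqrt s\le m+\sqrt{tm}$. ∎
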